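# How Accurately Can the Size of a Network and its Communities Be Estimated from a Random Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a hidden network is often inferred from a random sample of $n$ vertices, the edges among them and their total degrees. We determine how accurately this can be done without a parametric model. To every network, fixed or drawn with arbitrary independent edges, and every community in it, we attach the value of an explicit convex program. We give one efficient algorithm, called ANCHOR, that attains this accuracy up to a factor $\sqrt{\log n}$ while knowing nothing about the network. Conversely, when edge probabilities are bounded away from one and the sampling fraction is small, the same value is a local minimax lower bound at every such network. The factor $\sqrt{\log n}$ cannot be removed. In dense stochastic blockmodels of full rank, the network size can therefore be estimated at rate $1/n$ without block labels, whereas the network scale-up estimator typically has rate $1/\sqrt n$. Intermediate rates also occur. For constant accuracy, the required sampling fraction is the reciprocal of the $h$-index of the graph.

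## 1 Introduction

Many populations, from the users of an online service to people at risk of HIV infection, cannot be listed but can be sampled. If each sampled member reports a degree, then comparing these degrees with the edges seen inside the sample reveals how much of the population was missed. Chen, Karbasi and Crawford [1] studied this problem in the stochastic blockmodel (SBM) with observed block labels. They proposed a Bayesian algorithm, PULSE, gave conditions for its posterior moments to exist, and found in simulations that it improves on the network scale-up method (NSUM) [2]. Their work leads to a more basic question. How large a sample does a given network require, and can one estimator achieve this without being told a model? Earlier results address parts of the question.

**Scale-up estimators.** Kurant, Butts and Markopoulou [3] proposed estimators based on induced edges and tested them on real networks. Cheng, Eck and Crawford [4] derived the asymptotics of NSUM for Erdős–Rényi graphs. Díaz-Aranda et al. [5] bounded the error of prevalence estimates from aggregated relational data, which is a different observation scheme.

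**Sublinear algorithms.** Beretta, Chakrabarty and Seshadhri [6] estimate the number of vertices $N$ to relative error $\varepsilon$ at query cost $\tilde O(\varepsilon^{-2}\sqrt{N/\bar d})$, where $\bar d$ is the average degree. They also sample random neighbors, which is not possible here. Their bound is optimal in the worst case up to logarithms and the dependence on $\varepsilon$. One of their subroutines scales up from a single vertex of large degree, and we use that device too. That unseen hubs obstruct inference from degrees goes back to Feige [7].

**Auxiliary totals.** Regression on variables with known totals is classical in survey sampling [8]. In Monte Carlo integration, a growing number of such control variates can beat the square-root rate [9, 10]. In those settings the auxiliary variables and their means are supplied in advance.

In this paper, we characterize the attainable accuracy network by network. The neighborhood of each sampled vertex is a set of known size, so the sample supplies its own control variates. We show that a regression on them is essentially the best possible use of the data. The upper bound (Theorem 1) needs no assumption on density, degrees or rank. The lower bound (Theorem 2) holds around each individual model, and Theorem 3 shows that the gap between them is unavoidable. Our analysis borrows leave-one-out stability from learning theory [11, 12], and the idea that linear estimators and two-point lower bounds are dual [13, 14]. The appendix contains the proofs.

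## 2 Problem Formulation

Let $V$ be a set of $N$ vertices, and let $P=(p_{uv})$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal. The graph $G$ contains each edge $uv$ independently with probability $p_{uv}$. This covers every SBM. It also covers every fixed graph, by taking $P$ to be its adjacency matrix. A *community* is any nonempty set $C\subseteq V$.

We draw $n$ vertices uniformly without replacement. The data $\mathbf D$ consist of the subgraph they induce, their total degrees $d(v)$, and which of them belong to $C$. Sampled vertices are known only by their positions in the sample. The choice $C=V$ gives the problem of estimating $N$, with no labels at all.

**Problem 1.** For each $P$ and $C$, find the relative error with which $|C|$ can be estimated from $\mathbf D$. Attain it without knowing $P$.

For functions on $V$, put $\langle f,g\rangle=N^{-1}\sum_v f(v)g(v)$, and let $\|f\|$ and $\|f\|_1$ be the corresponding normalized $L^2$ and $L^1$ norms. Write $\bar f=\langle 1,f\rangle$ and $\operatorname{var}f=\|f-\bar f\|^2$. Define
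$$T=P/N,\qquad D=T1,\qquad \pi=|C|/N,\qquad \phi=1_C/\pi .$$
Thus $ND(v)$ is the expected degree of $v$. For real $s\in[1,N]$, let $\Delta_s$ be the $\lceil N/s\rceil$-th largest of the numbers $D(v)$. The appendix has a table of notation.

**Definition 1.** For $\eta\in[0,1]$, let
$$\mathcal E_{s,\eta}^2=\min_w\left\{\frac{\|\phi-Tw\|^2}{s}+\frac{\eta\langle D,w^2\rangle}{s^2}+\frac{\|w\|_1^2}{s^2}\right\}.\tag{1}$$
The minimum is over all $w:V\to\mathbb R$ that vanish where $D>\Delta_s$ and satisfy $\langle D,w\rangle=1$. It is infinite if $\Delta_s=0$. The *difficulty* of $(P,C)$ at sample size $s$ is $\mathcal E_s=\mathcal E_{s,1}$.

A lower bound at a single model is impossible, since an estimator could simply output the right number. As usual in local minimax theory, we ask for accuracy on a neighborhood.

**Definition 2.** The neighborhood $\mathcal N_s$ of $(P,C)$ consists of the laws of all pairs $(G',C')$ produced as follows. Fix $g,a:V\to[0,1/2]$ with $\operatorname{var}g\le1/s$ and $\|a\|_1\le1/s$.

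1. Draw $G$, and keep each edge $uv$ independently with probability $(1-a(u))(1-a(v))$.
2. Delete each vertex $v$ independently with probability $g(v)$.
3. Add at most $N/s$ new vertices, with any incident edges.

The set $C'$ consists of the survivors of $C$ and any subset of the new vertices. The choices in step 3 may be random and depend on steps 1 and 2. The sample is then drawn from $G'$, and the target is $|C'|$.

A constant $g$ only changes the scale of the network. The other perturbations are at the limit of what $s$ sampled vertices can resolve. The unperturbed model belongs to every $\mathcal N_s$.

## 3 Network Scale-Up Estimator

NSUM estimates $N$ by $\hat N_{NS}=n\sum_{v\in W}d(v)/(2E_S)$, where $W$ is the sample and $E_S$ is the number of edges inside it. Consider an SBM with fixed block proportions $\mu$ and a fixed positive matrix $B$ of edge probabilities. Conditioning on the sample proportions $\hat\mu$ and applying Chebyshev's inequality to both counts gives
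$$\frac{\hat N_{NS}}N=\frac{\hat\mu^\top B\mu}{\hat\mu^\top B\hat\mu}+O_P(1/n)=1-\frac{(\hat\mu-\mu)^\top B\mu}{\mu^\top B\mu}+O_P(1/n).\tag{2}$$
For $n\le N/3$, the error has exact order $n^{-1/2}$ unless $B\mu$ is constant.

The cause is that the neighborhoods of the sampled vertices cover the population unevenly. If the neighborhood of $u$ is given a weight $w(u)$, possibly negative, then the coverage is proportional to $Tw$. The first term of (1) measures how far this is from even coverage of $C$. The second is the noise from seeing finitely many edges. The third is the distortion that $N/s$ unsampled hubs could cause.

## 4 Main Results

ANCHOR learns the weights from the data. For a function $f$ and a set $S$, write $f[S]=\sum_{v\in S}f(v)$. Let $m=\lfloor n/4\rfloor$, and let $|\cdot|_q$ be the unnormalized $\ell_q$ norm on $\mathbb R^m$. For $k\ge2$, put
$$\Psi(\beta)=(k-1)\,m^{2/k}\,|\beta|_q^2,\qquad q=\frac k{k-1}.$$
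The default is $k=\max(2,\log m)$.

> **Algorithm 1: ANCHOR**
>
> **Input:** the data $\mathbf D$, with $f$ the indicator of the community.
>
> 1. Split the first $4m$ sampled vertices, in order, into sets $U,W_1,W_2,W_3$ of size $m$. Call the members of $U$ *anchors*.
> 2. For $u\in U$, let $x_u(v)$ indicate that $v$ is adjacent to $u$, and let $b_u=d(u)-x_u[U]$. Let $*$ be an anchor that maximizes $b_u$.
> 3. Form the vectors $y(v)=x(v)-x_*(v)\,b/b_*$ and the pilot ratio $t=f[W_1]/x_*[W_1]$.
> 4. Let $\hat\beta$ minimize $\sum_{v\in W_2}\big(f(v)-tx_*(v)-\beta\cdot y(v)\big)^2+\Psi(\beta)$. Put $z=f-\hat\beta\cdot y$.
>
> **Output** (zero if a denominator vanishes):
> $$\hat N_C=f[U]+z[W_1\cup W_2]+\big(b_*-x_*[W_1\cup W_2]\big)\frac{z[W_3]}{x_*[W_3]}.$$

The only substantial computation is one strongly convex minimization in $m$ variables. Below, $K$ denotes a sufficiently large absolute constant.

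**Theorem 1 (Proof in Appendix).** *Let $P$ and $C$ be arbitrary. Suppose that $Ks\le n\le N/3$ and $\mathcal E_s\le1$. Under every law in $\mathcal N_s$, with probability at least $0.9$,*
$$\left|\frac{\hat N_C}{|C'|}-1\right|\le K\,\mathcal E_s\left(\sqrt{\frac sn}+\frac sn\sqrt{\log n}\right).$$
*With $k=2$, the same bound holds with $1/\min_vD(v)$ in place of $\log n$.*

The algorithm does not use $s$, so one may choose the best $s$ in this bound.

**Theorem 2 (Proof in Appendix).** *Let $P$ and $C$ be arbitrary, with all $p_{uv}\le1-\eta$ for some $\eta\in[0,1]$. Suppose that $1\le n\le s/K$ and*
$$N/s\ge K(1+N\Delta_s)^{1/3}\log N.\tag{3}$$
*There are two laws in $\mathcal N_s$ such that every estimator, under at least one of them, has relative error greater than $\min(1,\mathcal E_{s,\eta})/500$ with probability greater than $1/3$. This holds even if the estimator is given $P$, $C$ and the names of the sampled vertices.*

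Since $\mathcal E_{s,\eta}\ge\sqrt\eta\,\mathcal E_s$, the two theorems answer Problem 1 when $\eta$ is bounded below. On the same neighborhood, order $s\sqrt{\log s}$ vertices suffice for error $\mathcal E_s$, and order $s$ vertices are needed for a small constant multiple of that error. Constants in the error cost only constants in $s$, because $\mathcal E_{\lambda s}\le\mathcal E_s/\sqrt\lambda$ for $\lambda\ge1$. In particular, the answer applies to any fixed graph once each edge is dropped with probability $1/100$.

Condition (3) limits the sampling fraction. It holds for all networks when $s=o(N^{2/3}/\log N)$, and up to $s=N/\operatorname{polylog}N$ when degrees are polylogarithmic.

The remaining logarithm cannot be removed by a better algorithm.

**Theorem 3 (Proof in Appendix).** *For every sufficiently large $n$ there is a finite family of graphs, with $C=V$, that has two properties.*

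1. *Each member satisfies $\mathcal E_s\le Kn^{1/4}/s$ for $2\le s\le n$.*
2. *Every estimator based on $n$ sampled vertices has, on some member, relative error greater than $n^{-3/4}\sqrt{\log n}/K$ with probability greater than $1/3$.*

Taking $s=K^2n/\sqrt{\log n}$ shows that an estimator with error $\mathcal E_s$ on all graphs needs order $s\sqrt{\log s}$ vertices.

### 4.1 Erdős–Rényi Model

Let $C=V$, and suppose that $D$ has a constant value $p$, as in an Erdős–Rényi model or any regular graph. Every feasible $w$ has $\|w\|_1\ge1/p$, and $w=1/p$ gives $Tw=1$. Hence, for all $\eta$,
$$\frac1{sp}\le\mathcal E_{s,\eta}\le\frac{\sqrt2}{sp}.$$
If the Erdős–Rényi model is exactly true, NSUM has error of order $1/(n\sqrt p)$. In sparse graphs this is smaller. Theorem 2 shows that the gain depends on assuming that the network has no unseen hubs.

### 4.2 General Stochastic Blockmodel

**Corollary 1.** *Fix positive block proportions and a matrix $B$ with entries in $(0,1)$. Let $C$ be a union of blocks, with block indicator vector $e$. For large $s\le N$, we have $\mathcal E_s\asymp1/s$ if $e$ lies in the range of $B$, and $\mathcal E_s\asymp1/\sqrt s$ otherwise.*

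*Proof.* For large $s$ the support restriction in (1) is vacuous. Always $\|w\|_1\ge1$, and a constant $w$ gives $\mathcal E_s\lesssim s^{-1/2}$. Restoring the diagonal of $P$ changes $Tw$ by at most $\|w\|/N$ in norm.

If $e$ is in the range, a bounded feasible $w$ that is constant on blocks therefore has $\|\phi-Tw\|=O(1/N)$. Otherwise $\|\phi-Tw\|\ge c-\|w\|/N$ for some fixed $c>0$. Then one of the first two terms of (1) is $\gtrsim1/s$. ∎

Thus, for invertible $B$, ANCHOR with $k=2$ estimates $N$ at rate $1/n$ without knowing the labels or the number of blocks. By (2), NSUM needs quadratically more vertices for the same accuracy unless $B\mu$ is constant.

## 5 Examples

The first three examples are dense and have $\eta$ bounded below. Theorem 1 with $k=2$ and Theorem 2 then match up to constants throughout the range (3). We take $s$ large.

**Effect of Community Separation.** Take two equal blocks, with edge probability $(1+\tau)/2$ within blocks and $(1-\tau)/2$ across, where $|\tau|\le1/2$. Let $C$ be one block and $\chi=\phi-1$. By symmetry and convexity, we may take $w=(1+t\chi)/D$. Then $Tw=1+t\tau'\chi$ with $\tau'=\tau+O(1/N)$, so
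$$\mathcal E_s^2\asymp\min_t\left\{\frac{(1-t\tau')^2}s+\frac{1+t^2}{s^2}\right\}\asymp\frac1{s+s^2\tau^2}.$$
Community sizes become harder to estimate as the blocks merge, while $N$ does not. This agrees with the simulations in [1].

**Effect of Degree Heterogeneity.** Let $C=V$ and $p_{uv}=\theta_u\theta_v$, with $\theta$ in a fixed compact subinterval of $(0,1)$ and $\operatorname{var}\theta$ bounded below. The function $1$ is at a fixed distance from the span of $\theta$. The argument for Corollary 1, using a $w$ that is constant on $\{D\le\Delta_s\}$ for the upper bound, gives $\mathcal E_s\asymp s^{-1/2}$. Here the square-root rate cannot be improved.

**Effect of Nested Neighborhoods.** Let $C=V=\{1,\dots,N\}$ and $p_{uv}=\frac12 1\{u+v>N\}$ for $u\ne v$. Then $\mathcal E_s\asymp s^{-3/4}$.

For the upper bound, take $w$ constant on $\{u>N-N/\sqrt s:\ D(u)\le\Delta_s\}$. This gives $\|1-Tw\|^2\lesssim s^{-1/2}$, $\langle D,w^2\rangle\lesssim\sqrt s$ and $\|w\|_1\lesssim1$. Conversely, Cauchy–Schwarz gives $Tw(v)^2\lesssim s^{-1/2}\langle D,w^2\rangle$ for every $w$ and every $v\le N/\sqrt s$. So either $\langle D,w^2\rangle\gtrsim\sqrt s$ or $\|1-Tw\|^2\gtrsim s^{-1/2}$.

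**Effect of the Largest Degrees.** The *$h$-index* of a graph is the largest $h$ such that $h$ vertices have degree at least $h$ [15]. It also appears in the sampling of degree distributions [16]. It determines when size estimation first becomes possible.

**Corollary 2 (Proof in Appendix).** *Let a fixed graph have $h$-index $h\ge1$. Put $C=V$ and $s=N/(h+1)$.*

1. *If $Ks\le n\le N/3$, then ANCHOR has relative error at most $K\sqrt{s/n}$ with probability at least $0.9$ throughout $\mathcal N_s$.*
2. *If $h\ge(K\log N)^{3/2}$ and $1\le n\le s/K$, then no estimator has relative error at most $1/500$ with probability at least $2/3$ throughout $\mathcal N_s$.*

## 6 Conclusion

We have shown that the convex program (1) governs how accurately a network or community can be counted from a random sample. One algorithm attains this accuracy on all networks, and its loss of $\sqrt{\log n}$ is necessary.

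Two cases remain open. The lower bound does not cover sampling fractions beyond (3). For a fixed graph with no edge noise, it gives $\mathcal E_{s,0}$, which can be smaller than $\mathcal E_s$. We have not optimized constants or tested the algorithm numerically.

## Appendix

### Table of Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N$, $n$ | Population and sample sizes | $\mathcal E_{s,\eta}$, $\mathcal E_s$ | Difficulty (1) |
| $T$ | $P/N$ | $\mathcal N_s$ | Neighborhood of the model |
| $D$ | Expected degree divided by $N$ | $U$, $m$ | Anchors and their number |
| $\Delta_s$ | $\lceil N/s\rceil$-th largest value of $D$ | $x$, $b$ | Adjacency to anchors and its total |
| $\pi$, $\phi$ | Community fraction, $1_C/\pi$ | $f[S]$ | Sum of $f$ over $S$ |

Other symbols are local to each proof. Constants hidden in $\lesssim$ are absolute.

We often use $\|Tf\|_\infty\le\|f\|_1$ and $|Tf|\le\sqrt D\,\|f\|$. If $\mathcal E=\mathcal E_{s,\eta}$ is finite and $w$ attains it, then
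$$\frac1{\Delta_s}\le\|w\|_1\le s\mathcal E,\qquad \frac1\pi\le4s\mathcal E\max(1,\mathcal E).\tag{4}$$
The first chain follows from the constraints and the last term of (1). For the second bound, either $1/\pi\le2\|w\|_1$, or $\phi-Tw\ge1/(2\pi)$ on $C$. In the latter case $s\mathcal E^2\ge1/(4\pi)$.

### Proof of Theorem 1

We first analyze the algorithm for fixed anchors. We then show that random anchors carry good weights.

Each of the fewer than a hundred probabilistic estimates below may fail with probability $10^{-3}$. By Markov's inequality, a bound in expectation thus gives the same bound up to a constant. By Chebyshev's inequality, a count whose mean is large and at least its variance is at least half its mean.

If $S$ is a uniform subset of $R$ of size $\kappa|R|$, then for any function $\zeta$,
$$\mathbb E\,\zeta[S]=\kappa\,\zeta[R],\qquad \operatorname{Var}\zeta[S]\le\kappa\,\zeta^2[R].\tag{5}$$
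Suppose that $|S|=m$ and that $m\,x_*[R]/|R|$ is large. Put $e=\zeta-(\zeta[R]/x_*[R])\,x_*$, so that $e[R]=0$. Applying (5) to $e$ and $x_*$ gives
$$\left(\frac{\zeta[S]}{x_*[S]}-\frac{\zeta[R]}{x_*[R]}\right)^2=\frac{e[S]^2}{x_*[S]^2}\lesssim\frac{|R|}m\cdot\frac{e^2[R]}{x_*[R]^2}.\tag{6}$$

**Lemma 1.** *Draw $v_1,\dots,v_{m+1}$ without replacement from a finite set on which $\zeta$ and $y$ are defined, with $|y|_\infty\le1$. Let $\beta_j$ minimize*
$$F_j(\beta)=\sum_{i\le j}\big(\zeta(v_i)-\beta\cdot y(v_i)\big)^2+\Psi(\beta).$$
*Fix $\gamma$ and put $A=\mathbb E(\zeta(v_1)-\gamma\cdot y(v_1))^2+\Psi(\gamma)/m$. Then*
$$\mathbb E\big(\zeta(v_{m+1})-\beta_m\cdot y(v_{m+1})\big)^2\le9A,\qquad \mathbb E\,\Psi(\beta_m)\le mA.$$

*Proof.* This is the stability argument of [11, 12]. For $1<q\le2$, the function $\frac12|\cdot|_q^2$ is $(q-1)$-strongly convex with respect to $|\cdot|_q$ [17]. Since $(k-1)(q-1)=1$ and $|\delta|_1\le m^{1/k}|\delta|_q$, it follows that
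$$F_j(\beta)-F_j(\beta_j)\ge|\beta-\beta_j|_1^2 .$$
Let $e_j$ be the residual of $\beta_j$ at $v_{m+1}$. Adding this inequality for $j=m$ and $j=m+1$ gives
$$e_m^2-e_{m+1}^2\ge2|\beta_m-\beta_{m+1}|_1^2\ge2(e_m-e_{m+1})^2 .$$
Hence $|e_m|\le3|e_{m+1}|$. By exchangeability, $\mathbb Ee_{m+1}^2\le\mathbb EF_{m+1}(\gamma)/(m+1)\le A$. Finally, $\Psi(\beta_m)\le F_m(\gamma)$. ∎

**Lemma 2.** *Fix $G'$, $C'$ and $U$. Let $\Omega$ be the set of vertices outside $U$, and put $M=|\Omega|$ and $\rho=f[\Omega]/b_*$. Suppose that $M\ge3m$ and that $mb_*/M$ exceeds a large absolute constant. For any fixed $\gamma\in\mathbb R^U$, put $r=f-\gamma\cdot x$ and*
$$Q=r^2[\Omega]+\frac{r[\Omega]^2}{b_*}+\frac Mm\big(\Psi(\gamma)+\rho+\rho^2\big).$$
*Then $(\hat N_C-|C'|)^2\lesssim MQ/m$ with probability at least $0.97$.*

*Proof.* We have $x[\Omega]=b$, $y[\Omega]=0$ and $|y|_\infty\le1$. Also $(f-\rho x_*)^2[\Omega]\le b_*(\rho+\rho^2)$. Thus (6) gives
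$$(t-\rho)^2\,b_*\lesssim\frac Mm(\rho+\rho^2)\le Q.\tag{7}$$
The identity
$$f-tx_*-\gamma\cdot y=r+\big(\rho-t-r[\Omega]/b_*\big)x_*$$
shows that its left side has sum of squares $\lesssim Q$ over $\Omega$.

Let $R=\Omega\setminus(W_1\cup W_2)$ and $\hat r=z-tx_*$. Condition on $W_1$ and apply Lemma 1 on $\Omega\setminus W_1$ with $\zeta=f-tx_*$. Given $W_2$, the point $v_{m+1}$ is uniform on $R$. Hence
$$\hat r^2[R]\lesssim Q,\qquad\Psi(\hat\beta)\lesssim Q.\tag{8}$$

Next we bound the three terms of
$$\hat r[R]=(f-\rho x_*)[R]+(\rho-t)\,x_*[R]-\hat\beta\cdot y[R].$$
Unconditionally, $R$ is a uniform subset of $\Omega$. By (5) and (7), the squares of the first two terms are $\lesssim b_*Q$.

Each $x_u[R]$ is hypergeometric and can be viewed as the result of $b_u$ draws. By Hoeffding's inequality for sampling without replacement [18], it deviates from its mean by more than $\lambda$ with probability at most $2e^{-2\lambda^2/b_*}$. The variable $y_u[R]=x_u[R]-(b_u/b_*)x_*[R]$ has mean zero, so its $L^k$ norm is $\lesssim\sqrt{kb_*}$. Therefore $\mathbb E|y[R]|_k^2\lesssim m^{2/k}kb_*$. By Hölder's inequality and (8),
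$$(\hat\beta\cdot y[R])^2\lesssim\Psi(\hat\beta)\,b_*\lesssim b_*Q .$$
We conclude that $\hat r[R]^2\lesssim b_*Q$.

Since $|R|\ge M/3$ and $b_*$ is large, $x_*[R]\ge b_*/6$. So the function
$$e=z-\frac{z[R]}{x_*[R]}x_*=\hat r-\frac{\hat r[R]}{x_*[R]}x_*$$
satisfies $e^2[R]\lesssim Q$. Finally, $z[\Omega]=f[\Omega]$ gives
$$\hat N_C-|C'|=x_*[R]\left(\frac{z[W_3]}{x_*[W_3]}-\frac{z[R]}{x_*[R]}\right).$$
Given $W_1$ and $W_2$, the set $W_3$ is uniform in $R$, and (6) completes the proof. ∎

**Generating the anchors.** Fix a law in $\mathcal N_s$, and let $V'$ be the vertex set of $G'$. Let $A_{uv}$, for $u,v\in V$, be the edge indicators after step 1 of Definition 2. By Chebyshev's inequality, $N/3\le|V'|\le2N$.

Generate the sample by giving the vertices independent uniform marks in $[0,1]$ and listing $V'$ in increasing order of marks. Put $\theta=m/(4N)$, and let $U_0$ be the set of vertices of $V'$ with mark at most $\theta$. Given $G'$, its size is binomial with mean at most $m/2$. So we may assume that $U_0\subseteq U$. Given $G'$ and $U_0$, the set $\Omega$ is then a uniform subset of $V'\setminus U_0$ containing at least three quarters of it.

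For $v\in V$, let $I_v$ and $J_v$ indicate that $v\in U_0$ and $v\in V'\setminus U_0$, respectively. The pairs $(I_v,J_v)$ and the variables $A_{uv}$ are all independent. We have $\mathbb EI_v\ge\theta/2$ and $\mathbb EJ_v=(1-\theta)(1-g(v))\ge1/3$.

**Lemma 3.** *If at least $N/(2s)$ vertices have $D\ge\Delta\ge1/(2s)$, then $b_*\gtrsim N\Delta$. In particular, the hypotheses of Lemma 2 hold.*

*Proof.* With probability at least $1-e^{-m/(16s)}$, one of these vertices has $I_u=1$. Condition on the first such $u$ in a fixed order. The variables $J_vA_{uv}$ remain independent, with means at least $p_{uv}/12$. Since $N\Delta\ge N/(2s)$ is large, $u$ has at least $N\Delta/24$ neighbors in $V'\setminus U_0$. By (5), a constant fraction of them lie in $\Omega$. Thus $b_*\gtrsim N\Delta$, and $mb_*/M\gtrsim m/s$ is large. ∎

**Weights on the anchors.** Write $\mathcal E=\mathcal E_s\le1$ and $\Delta=\Delta_s$, and let $w$ attain (1). By (4), $s\Delta\ge1$ and $\pi s\mathcal E\ge1/4$. So Lemma 3 applies. Moreover $|C'|\asymp N\pi$, because $N\pi\ge N/(4s)$ is large and at most $N/s$ vertices are new.

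For $u\in V$, define
$$\gamma_u=\frac{w(u)\,I_u}{N(1-a(u))\,\mathbb EI_u},$$
and give new vertices weight zero. Then
$$\mathbb E|\gamma|_1\le2s\mathcal E,\qquad\mathbb E\gamma_u^2\le\frac{32\,w(u)^2}{Nm}.\tag{9}$$
For $v\in V$, put $r(v)=\phi(v)-\sum_u\gamma_uA_{uv}$. For a new vertex, put $r=1_{C'}/\pi-\gamma\cdot x$. A new vertex has $|r|\le1/\pi+|\gamma|_1\lesssim s\mathcal E$. So the new vertices contribute $\lesssim Ns\mathcal E^2$ to $\sum r^2$, and $\lesssim N\mathcal E$ to $\sum|r|$.

On $V$, the mean of $r$ is $r_0=\phi-Tw+aTw$. Since $\|a\|^2\le1/s$ and $\|Tw\|_\infty\le s\mathcal E$, we have $\|r_0\|\le2\sqrt s\,\mathcal E$. By (9), the average variance of $r(v)$ is at most $32\langle D,w^2\rangle/m\lesssim s\mathcal E^2$. Thus
$$\mathbb E\,r^2[V]\lesssim Ns\mathcal E^2,\qquad r^2[V']\lesssim Ns\mathcal E^2.\tag{10}$$

Now consider $\Sigma=\sum_{v\in V}J_v\,r(v)$. Since $A_{vv}=0$, the variable $r(v)$ is independent of $(I_v,J_v)$. Since $\phi-Tw$ has mean zero,
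$$|\mathbb E\Sigma|\le N|\langle1-g,r_0\rangle|\le N\left(\sqrt{\operatorname{var}g}\;\|\phi-Tw\|+\|a\|_1\|w\|_1\right)\le2N\mathcal E .$$
By the Efron–Stein inequality, $\operatorname{Var}\Sigma$ is at most the sum, over the independent inputs, of the expected variance due to that input alone. The edge $A_{uv}$ enters through $-A_{uv}(J_v\gamma_u+J_u\gamma_v)$. The pair $(I_u,J_u)$ enters through $J_ur(u)-\gamma_u\sum_vJ_vA_{uv}$. Bounding each variance by a second moment, and using (9), (10) and $D\le\Delta$ on the support of $w$, we get
$$\operatorname{Var}\Sigma\lesssim\mathbb E\,r^2[V]+\sum_u\mathbb E\gamma_u^2\,\big(ND(u)+N^2D(u)^2\big)\lesssim Ns\mathcal E^2+N^2\Delta s\mathcal E^2 .$$
Recall that $N\Delta\ge s\Delta\ge1$. Adding the new vertices and passing from $V'\setminus U_0$ to $\Omega$ by (5) gives
$$r[\Omega]^2\lesssim N^2\Delta s\mathcal E^2.\tag{11}$$

**Completing the proof.** Apply Lemma 2 to the weights $\pi\gamma$, whose residual is $\pi r$. We have $\rho\lesssim\pi/\Delta\le\pi s\mathcal E$, so $\rho+\rho^2\lesssim(\pi s\mathcal E)^2$. For the default $k$,
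$$\Psi(\gamma)\le e^2k|\gamma|_1^2\lesssim s^2\mathcal E^2\log n .$$
Together with (10), (11) and $b_*\gtrsim N\Delta$, this gives
$$(\hat N_C-|C'|)^2\lesssim N^2\pi^2\mathcal E^2\left(\frac sm+\frac{s^2\log n}{m^2}\right).$$
For $k=2$, (9) gives instead $\mathbb E\Psi(\gamma)\le32\|w\|^2\le32s^2\mathcal E^2/\min D$. Dividing by $|C'|^2\asymp N^2\pi^2$ proves both statements. ∎

### Proof of Theorem 2

The optimality conditions for (1) give a direction in which the community changes size while expected degrees barely move. Hubs that the sample misses then conceal the remaining change in the degrees.

Write $\mathcal E=\mathcal E_{s,\eta}$, $\varepsilon=\min(1,\mathcal E)$, $\Delta=\Delta_s$ and $H=\lfloor N/s\rfloor$. In this proof, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in everything else. By (3),
$$H^3\ge(K/2)^3(1+N\Delta)\log^3N.\tag{12}$$

If $|C|\le H$, compare $G$ with the graph obtained by adding $H$ isolated members to the community. The sample misses them with probability $1-o(1)$, and the two community sizes differ by a factor of at least two. This proves the theorem in that case. Assume from now on that $|C|>H$.

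**Lemma 4.** *There are $g,a:V\to\mathbb R$ and a set $L\subseteq V$ with $|V\setminus L|\le2N/s$ such that:*

1. *$\langle\phi,g\rangle=\varepsilon$, $\operatorname{var}g\le1/s$ and $\|g\|_\infty\le11$;*
2. *$\|a\|_\infty\le11$, $\|a\|_1\le1/s$, $\langle D,a^2\rangle\le\eta/s^2$, and $a=0$ where $D>\Delta$ or $D=0$;*
3. *on $L$, we have $|Tg-Da|\le1/s$, $D|a|\le\sqrt{\Delta/s}$ and $T|g|\le1/s+3\sqrt{\Delta/s}$.*

*Proof.* If $\Delta=0$, take $g=1$, $a=0$ and $L=\{D=0\}$. Otherwise let $w$ attain (1) and put $r=\phi-Tw$. Then $\bar r=0$, and $w=0$ where $D=0$.

The optimality conditions give a multiplier $\nu\in\mathbb R$ and a function $\sigma$, with $|\sigma|\le1$ and $\sigma w=|w|$, such that
$$T(\nu+r/s)=\frac{\eta Dw+\|w\|_1\sigma}{s^2}\qquad\text{on }\{D\le\Delta\}.\tag{13}$$
Take the inner product with $w$ and add $\langle r,\nu+r/s\rangle=\|r\|^2/s$. This yields $\langle\phi,\nu+r/s\rangle=\mathcal E^2$. Put
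$$\Lambda=\mathcal E\max(1,\mathcal E),\qquad g=\frac{\nu+r/s}\Lambda,\qquad a=\frac{\eta w}{s^2\Lambda}.$$
Then $\langle\phi,g\rangle=\varepsilon$. Each term of (1) is at most $\mathcal E^2\le\Lambda^2$, which gives the bounds on $\operatorname{var}g$, $\|a\|_1$ and $\langle D,a^2\rangle$.

By (4), $\|r\|_\infty\le5s\Lambda$. So $g$ has oscillation at most $10$ and a weighted average $\varepsilon$, which gives $\|g\|_\infty\le11$. Where $w\neq0$, the two terms on the right of (13) cannot have opposite signs. Hence $D|a|\le|Tg|\le11D$.

Let $L=\{D\le\Delta,\ Da^2\le1/s\}$. Markov's inequality gives $|V\setminus L|\le2N/s$. The first two bounds in item 3 follow from (13) and the definition of $L$. Finally, on $L$,
$$T|g|\le|\bar g|D+T|g-\bar g|\le|Tg|+2T|g-\bar g|\le\frac1s+3\sqrt{\frac\Delta s}.\qquad∎$$

**The two perturbations.** Let $c=1/100$, and let subscripts $\pm$ denote positive and negative parts. Define
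$$g_1=cg_+,\qquad g_2=cg_-,\qquad a_1=\frac{ca_-D}{D-Tg_1},\qquad a_2=\frac{ca_+D}{D-Tg_2},$$
with $a_i=0$ where $D=0$. We have $g_i\le0.11$, $\operatorname{var}g_i\le\operatorname{var}g$ and $a_i\le2c|a|$. So $(g_i,a_i)$ is allowed in Definition 2. Under hypothesis $i$, carry out steps 1 and 2 with this pair.

A surviving vertex $u$ then has expected degree $N\ell_i(u)$, where
$$\ell_i=(1-a_i)(D-Tg_i)-(1-a_i)\,T\big((1-g_i)a_i\big).$$
The first terms for $i=1,2$ differ by $c(Da-Tg)$. Each subtracted term lies in $[0,2c/s]$. Therefore $|\ell_1-\ell_2|\le3c/s$ on $L$.

Let $X_i(u)$ count the edges $uv$ of $G$ for which the edge is removed or $v$ is deleted. It is a sum of independent indicators with mean $\lambda_i=N(D-\ell_i)$. On $L$,
$$|\lambda_1-\lambda_2|\le H/20,\qquad\lambda_i\le N(Tg_i+Da_i+Ta_i)\lesssim H+\sqrt{HN\Delta}.$$
By Bernstein's inequality, (12) and a union bound, with probability $1-o(1)$,
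$$|X_i(u)-\lambda_i(u)|\le H/20\quad\text{for all }u\in L.\tag{14}$$

**The hubs.** Let $j=\lfloor H/10\rfloor$. Draw independent integers $\xi(u)\in[0,2j]$, with $\Pr[\xi=l]$ proportional to $\psi(l)^2$, where $\psi(l)=(j-|l-j|)_+$. Write $\mathsf H$ for the Hellinger distance, that is, the $\ell_2$ distance between square roots of probability functions. We have $\sum_l\psi(l)^2\ge j^3/3$ and $\sum_l(\psi(l+1)-\psi(l))^2=2j$. By the triangle inequality, for every integer $Y$,
$$\mathsf H^2(\xi,\xi+Y)\le6Y^2/j^2.\tag{15}$$

Put $\omega(u)=\lfloor\lambda_1(u)\rfloor-\lfloor H/2\rfloor$ under both hypotheses. Add $H$ new vertices, none in the community. Join each survivor $u$ to exactly $X_i(u)-\omega(u)+\xi(u)$ of them if this number lies in $[0,H]$, and to none otherwise. This defines two laws $(G_i,C_i)$ in $\mathcal N_s$.

On the event (14), this number lies in $[0,H]$ for all $u\in L$. Each survivor in $L$ then has degree
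$$d_{G_i}(u)=d_G(u)+\xi(u)-\omega(u).\tag{16}$$

**The samples are indistinguishable.** Put $\theta=s/(N\sqrt K)$. Under hypothesis $i$, select each vertex of $G_i$ independently with probability $\theta/(1-\bar g_i)$. The expected number of selected survivors is $N\theta\ge\sqrt K\,n$. So with probability $1-o(1)$, at least $n$ vertices are selected and all of them lie in $L$.

When at least $n$ vertices are selected, drawing $n$ of them uniformly gives a uniform sample of $G_i$. Let $W$ be the set of selected vertices in $L$. By (16), outside an event of probability $o(1)$, the data are obtained from
$$\mathbf D_i=\big(W,\ G_i(W),\ (d_G(u)+\xi(u))_{u\in W}\big)$$
by a randomized rule that does not depend on $i$. Here $G_i(W)$ denotes the induced subgraph.

Define $\mathbf D_0$ in the same way, with $G$ in place of $G_i$ and with $W$ containing each vertex of $L$ independently with probability $\theta$. We pass from $\mathbf D_i$ to $\mathbf D_0$ in three steps, each of which costs $o(1)$ in total variation. We use that $\mathsf H$ bounds total variation, and that $\mathsf H^2$ is subadditive over independent coordinates and is at most the $\chi^2$ divergence.

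*Step 1: the vertices.* The set $W$ is independent of $G$, the edge removals and $\xi$. Its inclusion probabilities are $\theta(1-g_i(v))/(1-\bar g_i)$. Replacing them by $\theta$ costs
$$\mathsf H^2\lesssim N\theta\operatorname{var}g_i\le K^{-1/2}.$$

*Step 2: the degrees.* For $u\in W$, write
$$d_G(u)=d_{G_i(W)}(u)+Y(u)+Z(u).$$
Here $Y(u)$ counts removed edges from $u$ to $W$, and $Z(u)$ counts the neighbors of $u$ in $G$ outside $W$. Put $\mu=Da_i+Ta_i$. By Lemma 4,
$$\|\mu\|_1\le\frac\Delta s,\qquad\|Da_i\|^2\le\frac\Delta{s^2},\qquad\|Ta_i\|^2\le\|a_i\|_1\langle D,a_i\rangle\le\frac\Delta{s^2}.$$
Given $u\in W$, the variable $Y(u)$ is a sum of independent indicators with mean at most $N\theta\mu(u)$. Hence
$$\mathbb E\sum_{u\in W}Y(u)^2\le(N\theta)^2\|\mu\|_1+(N\theta)^3\|\mu\|^2\lesssim s\Delta .$$
Condition on everything except $\xi$ and apply (15). By Jensen's inequality and (12), dropping $Y$ from the degrees costs total variation $\lesssim\sqrt{s\Delta/H^2}\le\sqrt{N\Delta/H^3}=o(1)$.

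*Step 3: the edges.* What remains is a function of $(W,G_i(W),Z+\xi)$, and $\mathbf D_0$ is the same function of $(W,G(W),Z+\xi)$. Given $W$, the vector $Z+\xi$ is independent of the induced subgraph. If $\eta=0$, then $a_i=0$ and the two laws agree. Otherwise the $\chi^2$ divergence for the pair $uv$ is at most $p_{uv}(a_i(u)+a_i(v))^2/\eta$. The expected sum over pairs in $W$ is
$$\lesssim(N\theta)^2\langle D,a_i^2\rangle/\eta\le1/K .$$

The data under the two hypotheses are therefore at total variation distance $o(1)$.

**The community sizes differ.** We have $\mathbb E|C_2|-\mathbb E|C_1|=c\varepsilon|C|$ and $\operatorname{Var}|C_i|\le|C|\langle\phi,|g|\rangle$. We claim that
$$\langle\phi,|g|\rangle=o(\varepsilon^2|C|).\tag{17}$$
If $\varepsilon=1$, this follows from $|g|\le11$ and $|C|>H$.

Otherwise $\varepsilon=\mathcal E$. Since $\langle\phi,|g-\bar g|\rangle\le1/\sqrt{s\pi}$ and $\langle\phi,g\rangle=\varepsilon$, we have $\langle\phi,|g|\rangle\le\varepsilon+2/\sqrt{s\pi}$. By (4), $\varepsilon s\pi\ge1/4$ and $\varepsilon\ge1/(s\Delta)$. Hence
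$$\varepsilon|C|\ge\frac H4,\qquad\varepsilon^2|C|\sqrt{s\pi}=\frac Ns\sqrt\varepsilon\,(\varepsilon s\pi)^{3/2}\ge\frac18\sqrt{\frac{H^3}{N\Delta}}.$$
Both quantities tend to infinity by (12), which proves (17).

So $|C_i|$ is within $\varepsilon|C|/500$ of its mean with probability $1-o(1)$. Suppose an estimator had relative error at most $\varepsilon/500$ with probability at least $2/3$ under both laws. Comparing it with the midpoint of the two means would identify each hypothesis with probability $2/3-o(1)$. This contradicts the total variation bound. ∎

### Proof of Theorem 3

We hide one useful group of anchors among many decoys. Put $J=\lceil n^{1/4}\rceil$ and $\ell=(\log n)/100$. Let $c>0$ be a small absolute constant, and let $M$ be an integer that is very large in terms of $n$. Define
$$t_1=\lceil\ell JM/n\rceil,\qquad t_2=t_1+\lceil c\sqrt\ell\,JM/n\rceil .$$

**Construction.** Under hypothesis $i\in\{1,2\}$, the graph has three parts.

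- There are $J$ disjoint complete bipartite graphs, with sides $S_j$ and $S_j'$ of sizes $M$ and $M-t_i$. Put $S=\bigcup S_j$ and $S'=\bigcup S'_j$.
- There is a *pool* of $2t_1$ vertices. A subset $B$ of it, of size $t_i$, is completely joined to $S$.
- There are $2J$ *groups* of $2t_1$ vertices each. Each group is completely joined to a subset of the pool. These subsets have size $t_1$ for the first $J$ groups and $t_2$ for the others.

The subsets are independent and uniform, with one exception. A *planted* group $\Gamma$, chosen uniformly among the $J$ groups with subset size $t_i$, has subset exactly $B$.

All vertices of $S\cup S'$ have degree $M$ under both hypotheses. The total sizes satisfy $N_i\sim2JM$ as $n\to\infty$, and
$$\frac{N_1-N_2}{N_1}=\frac{J(t_2-t_1)}{N_1}\asymp c\,n^{-3/4}\sqrt{\log n}.\tag{18}$$

**Every graph in the family has small difficulty.** Take
$$w=N_i\left(\frac{1_S}M+\frac{1_{S'}}{M-t_i}-\frac{J\,1_\Gamma}{2t_1}\right).$$
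Its support has degrees at most $M$, and most vertices have degree $M$. So the support restriction holds for $s\ge2$. Direct calculation gives
$$Tw=1_{S\cup S'},\qquad\|w\|_1=3J,\qquad\langle D,w^2\rangle=J+\frac{JM}{M-t_i}+\frac{J^2t_i}{2t_1}\lesssim J^2 .$$
The vertices outside $S\cup S'$ form a fraction $O(J\ell/n)$ of the graph. Rescale $w$ by $1+O(J\ell/n)$ so that $\langle D,w\rangle=1$. For $2\le s\le n$, we obtain
$$\mathcal E_s^2\lesssim\frac{J\ell}{ns}+\frac{J^2}{s^2}\lesssim\frac{J^2}{s^2}.$$

**The hypotheses are hard to distinguish.** Reveal the class of each sampled vertex: one of the $S_j$, one of the $S'_j$, the set $B$, the rest of the pool, or a particular group. Also reveal the *pattern* of each group, meaning its adjacency to the sampled pool vertices. These determine $\mathbf D$ by the same rule under both hypotheses.

As $M\to\infty$, the sampled classes become independent. For a single draw, the two pool classes contribute $O(c^2/n)$ to the $\chi^2$ divergence between the hypotheses. Every other class changes in probability by a factor $1+O(\sqrt\ell J/n)$, so together they contribute $O(\ell J^2/n^2)=o(1/n)$. For small $c$, the class sequences are thus within total variation $1/10$.

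The expected number of sampled pool vertices is $(1+o(1))\ell$, so with probability $1-o(1)$ there are at most $2\ell$. Condition on such a class sequence. Without planting, the patterns have the same law under both hypotheses. A uniform subset of size $t_i$ has the same pattern as $B$ with some probability $\alpha\ge3^{-2\ell}\ge n^{-0.03}$. The likelihood ratio of planted to unplanted patterns is the number of matches among the $J$ eligible groups, divided by $J\alpha$. Its variance is at most $1/(J\alpha)=o(1)$.

The two laws of $\mathbf D$ are therefore within total variation $1/10+o(1)$. By (18), every estimator has relative error $\gtrsim n^{-3/4}\sqrt{\log n}$ with probability greater than $1/3$ under one of the hypotheses. The same then holds for some graph in the support of that hypothesis. ∎

### Proof of Corollary 2

At least $h\ge N/(2s)$ vertices have $D\ge h/N\ge1/(2s)$. Lemma 3 gives $b_*\gtrsim h$, so $1\le\rho=M/b_*\lesssim s$. Apply Lemma 2 with $f=1$ and $\gamma=0$. Then $Q\lesssim Ms$, which proves the first claim.

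For the second, $N\Delta_s$ is the $(h+1)$-th largest degree, so $N\Delta_s\le h$. Thus (3) holds. Also $s\Delta_s<1$, so $\mathcal E_{s,0}\ge1$ by (4). Now apply Theorem 2 with $\eta=0$. ∎
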